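# The Range of a Convexity-Preserving Penalty Determines Its Exact Recovery Threshold in Mean Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation denoising inserts false change points between two jumps of the same sign. Nonconvex penalties that leave the objective convex can remove them, but the known guarantee rests on a condition on the unknown solution and, for a staircase of $n$ samples, needs jumps of about $\sqrt{8n\ln n}$ noise standard deviations. We replace it by finite-sample bounds free of such a condition, and we find the exact threshold. For segment lengths between $\ell$ and $L$, the best convexity-preserving penalty of range $r$ recovers all change points when the jumps exceed
$$\max\Big\{\sqrt{8\ln(n/\ell)},\ \tfrac1r\sqrt{8L\ln(n/L)}\Big\}$$
standard deviations, and every such penalty fails below this level. The case $r=1$ settles the performance of the existing method. For $r\ge\sqrt L$, a strictly convex program attains a threshold that no estimator can improve, including the constant. We also give a strictly convex program that attains the optimal threshold for exact segmentation of images with curved boundaries and junctions.

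## I. Introduction

Mean filtering is the recovery of a piecewise constant signal from noisy samples. It arises in the segmentation of genomic and financial data and, in two dimensions, in image denoising. In these tasks the positions of the change points (CPs) often matter more than the levels between them.

The standard convex approach penalizes total variation (TV) [2]. It cannot reliably identify the CPs when two consecutive jumps have the same sign, however large they are [3]–[5]. This is the stair-casing problem. One remedy is a nonconvex penalty whose negative curvature is absorbed by the data term, an idea found in [6]–[8]. Malek-Mohammadi, Rojas, and Wahlberg [1, Thm. 2] proved that such penalties can recover staircases exactly. Their theorem assumes an irrepresentable condition evaluated at the random solution, and it leaves open how large the jumps really have to be.

Other remedies have been studied as well. Let $\sigma_w^2$ be the noise variance. The guarantee for the preconditioned fused lasso [4] asks for jumps above $\sigma_w\sqrt{32\ln n}$. The normalized fused lasso [9] is consistent as the noise vanishes. A nonseparable convexity-preserving penalty was proposed in [10], and error bounds for weakly convex penalties on graphs were proved in [11]. The multiscale search procedures of [12], [13] have optimal localization rates, which give exact recovery of $K$ separated CPs for jumps above a constant multiple of $\sigma_w\sqrt{\ln K}$. For images, support recovery by TV at low noise is treated in [14].

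### A. Contribution

We determine what convexity-preserving penalties can achieve as a function of their range $r$, the distance over which they couple samples. The method of [1] has $r=1$.

1. We give finite-sample guarantees with no irrepresentable condition and no restriction on the signs of the jumps (Theorem 1).
2. We find the exact recovery threshold for every range that is small compared with the segment lengths (Theorem 2). For the method of [1], the requirement $\sigma_w\sqrt{8n\ln n}$ falls to $\sigma_w\sqrt{8L\ln(n/L)}$, and this is sharp.
3. The lower bound covers all convexity-preserving penalties of range $r$, separable or not, without symmetry or smoothness assumptions (Proposition 2).
4. With enough range, a single strictly convex program attains the optimal constant among all estimators, for signals (Theorem 2) and for images (Theorem 3).

Several tools are borrowed. The primal-dual witness method comes from [15], and the use of Brownian bridges for TV from [3]. That concave penalties can dispense with irrepresentability in regression is known from [16], [17]. Penalizing differences between nonadjacent samples is the idea of nonlocal TV [18]. To our knowledge, the dependence of the threshold on the range, and the penalties attaining it, are new.

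### B. Notations and Outline

*Notations:* $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $\operatorname{sgn}(0)=0$. The standard normal distribution function is $\Phi$, and $Q=1-\Phi$. A sum over $\{i,j\}$ runs over unordered pairs.

Section II introduces the penalties. Section III states the guarantees, Section IV evaluates them on an example, and Section V concludes. The proofs are in the Appendix.

## II. Description of the Algorithm

We observe $y=x^*+w\in\mathbb R^n$, where the $w_i$ are independent $N(0,\sigma_w^2)$. The CPs of $x^*$ are $\tau_1<\dots<\tau_K$, and we set $\tau_0=0$, $\tau_{K+1}=n$. For $0\le k\le K$, segment $k$ is $\{\tau_k+1,\dots,\tau_{k+1}\}$ and has length $L_k$. The sign of the jump $x^*_{\tau_k+1}-x^*_{\tau_k}$ is $s_k$, with $s_0=s_{K+1}=0$.

We study the estimators
$$\hat x=\operatorname*{argmin}_x\ \tfrac12\|y-x\|^2+R(x).\tag{1}$$
*Exact recovery* means that $\operatorname{sgn}(\hat x_{i+1}-\hat x_i)=\operatorname{sgn}(x^*_{i+1}-x^*_i)$ for all $i$.

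### A. Motivation

In this normalization, the penalty of [1] is
$$R(x)=n\lambda\sigma\sum_i f(|x_{i+1}-x_i|/\sigma),\tag{2}$$
where $f$ is concave and nondecreasing, $f(0)=0$, $f'(0)=1$, and $f''\ge-\mu$. The main example is $f(t)=1-e^{-t}$. Convexity is ensured there by $\mu n\lambda/\sigma<s_{\min}$, where $s_{\min}=1/(4\cos^2\frac{\pi}{2n})$.

Theorem 2 of [1] requires an irrepresentability margin $\gamma$ with $\gamma n\lambda>\sigma_w\sqrt{(n\ln n)/2}$. On a staircase, this margin is at most $\mu z/\sigma$, where $z$ is the largest fitted jump. The theorem therefore applies only if
$$z\ge(1-o(1))\,\sigma_w\sqrt{8n\ln n}.$$
We show that part of this requirement comes from the analysis, and part from the use of adjacent differences alone.

### B. The Core Idea

The following property defines the class over which we optimize.

**Property 1.** A function $R:\mathbb R^n\to[0,\infty)$, not depending on $y$, is a *convexity-preserving penalty of range $r$* if

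(a) $\frac12\|x\|^2+R(x)$ is strictly convex;

(b) there is a function $\phi$ with $\phi(0)=0$ such that $R(x)=\sum_i\phi(x_{i+1}-x_i)$ whenever all segments of $x$ have length at least $r$.

Condition (b) says that jumps at least $r$ apart are charged separately. It holds whenever $R$ is the sum, over sliding windows, of a function of $r$ consecutive differences that vanishes at zero.

Our upper bounds use the penalties
$$R(x)=\sum_{h=1}^r\sum_{i=1}^{n-h}\rho_h(|x_{i+h}-x_i|).\tag{3}$$
Here $\rho_h(0)=0$, and $\rho_h'$ is nonnegative, nonincreasing, and $c_h$-Lipschitz on $[0,\infty)$. These penalties satisfy (b) with $\phi(t)=\sum_h h\rho_h(|t|)$. We write
$$\Lambda_h=\rho_h'(0),\qquad g_h(t)=\Lambda_h-\rho_h'(t),\qquad W(t)=\sum_h h\rho_h'(t).$$

False CPs are prevented by the gap $g_h$ between the marginal cost of opening a new jump and that of enlarging an existing one. A jump is crossed by $h$ pairs of lag $h$, so longer lags yield a larger total gap for the same curvature.

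### C. The Convexity Condition

We state the condition for samples indexed by any finite subset of $\mathbb Z^d$, with $c_{-h}=c_h$ and $c_h=0$ for unused lags.

**Proposition 1.** *The objective in (1), with a pairwise penalty as in (3), is strictly convex if*
$$\sum_{\{i,j\}}c_{j-i}(x_j-x_i)^2<\|x\|^2\quad\text{for all }x\ne0.\tag{4}$$
*Condition (4) holds if $c_h=\Pr\{X-X'=h\}$, where $X,X'$ are independent copies of a finitely supported random element of $\mathbb Z^d$.*

**Remark 1.** For (2) we have $r=1$, $\Lambda_1=n\lambda$, and $c_1=\mu n\lambda/\sigma$, and (4) is the condition $c_1<s_{\min}$ of [1]. The same spectral condition appears for graphs in [11].

### D. The Optimization Method

Let $T(x)=\sum_{h,i}\Lambda_h|x_{i+h}-x_i|$ and $G=T-R$. By (4), $\nabla G$ has Lipschitz constant less than one. Since proximal maps are nonexpansive, the iteration $x\mapsto\operatorname{prox}_T(y+\nabla G(x))$ is a contraction, and its fixed point is $\hat x$. Each step is a weighted TV denoising problem.

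## III. Theoretical Analysis

We begin with the optimality conditions, written in terms of partial sums.

**Lemma 1.** *Assume (3) and (4). Then $x=\hat x$ if and only if there are numbers $u_{ij}$, $1\le j-i\le r$, such that*
$$U_m:=\sum_{i\le m}(x_i-y_i)=\sum_{i\le m<j}u_{ij},\qquad 1\le m\le n,\tag{5}$$
*where $u_{ij}=\operatorname{sgn}(x_j-x_i)\rho'_{j-i}(|x_j-x_i|)$ if $x_i\ne x_j$, and $|u_{ij}|\le\Lambda_{j-i}$ otherwise.*

The hypotheses of the next theorem involve only the signal and the tuning.

**Theorem 1.** *Assume (3) and (4), and let $b,\delta>0$. Suppose that $L_k\ge\ell$ for all $k$ and that every jump of $x^*$ has magnitude at least*
$$b+4W(b)/\ell+\delta.\tag{6}$$
*Put $H_m=\sum_h\min\{h,m\}\,g_h(b)$ and $p_0=KQ(\delta\sqrt{\ell/2}/\sigma_w)$.*

*(a) If $r=1$, exact recovery fails with probability at most*
$$p_0+\sum_{k:\,s_k=s_{k+1}}\exp\Big(-\frac{2H_1^2}{\sigma_w^2L_k}\Big)+2\sum_{k=0}^K\exp\Big(-\frac{2H_1\Lambda_1}{\sigma_w^2L_k}\Big).$$

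*(b) If $4r\le\ell$ and $\sum_{h\ge2}h\Lambda_h\le\Lambda_1/16$, then, with $H_*=\min\{H_r,\Lambda_1/8\}$, it fails with probability at most*
$$p_0+2K\sum_{m=1}^{r-1}Q\Big(\frac{H_m}{\sigma_w\sqrt m}\Big)+2\sum_{k=0}^K\exp\Big(-\frac{2H_*^2}{\sigma_w^2L_k}\Big).\tag{7}$$

Part (a) applies to every penalty and tuning allowed in [1, Thm. 2]. There, the probability of a false CP is bounded by $2n\exp(-2(\gamma n\lambda)^2/(\sigma_w^2n))$. Here the deterministic number $H_1$ replaces $\gamma n\lambda$, the segment length replaces $n$ in the denominator, and the union bound is over segments instead of samples.

The converse rests on the fact that convexity limits the negative curvature of $\phi$ to about $r/4$.

**Proposition 2.** *Let $x^*$ have $M+1\ge2$ jumps, all equal to $a>0$. Let its $M$ inner segments have length $L\ge2r$ and its two end segments length at least $\ell\ge r$. Put $\kappa=n/(4\lfloor n/r\rfloor-4)$. For every $R$ with Property 1, the probability of exact recovery is at most*
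$$\Phi\left(\frac{2\kappa\,[(M+1)a+\sigma_w]}{(1-\kappa/\ell)\,M\sigma_w\sqrt{L-1}}\right)^{M}+Q\big(\sqrt{\ell/2}\big).\tag{8}$$

This bound holds even if $R$ is tuned with knowledge of $x^*$.

Our main result shows that the upper and lower bounds meet. Let $\mathcal X(a)$ be the set of signals whose segment lengths lie in $[\ell,L]$ and whose jumps have magnitude at least $a$. Define
$$a_0=\sigma_w\sqrt{8\ln(n/\ell)},\qquad a_r=\frac{\sigma_w}{r}\sqrt{8L\ln(n/L)},\qquad a^*=\max\{a_0,a_r\}.$$

**Theorem 2.** *Let $n\to\infty$, and let the positive integers $r,\ell,L$ satisfy $r/\ell\to0$, $2\ell\le L$, and $L/n\to0$. Fix $\varepsilon\in(0,1)$.*

*(a) The penalty (9) below has Property 1 and achieves exact recovery with probability tending to one, uniformly over $\mathcal X((1+\varepsilon)a^*)$.*

*(b) For any sequence of penalties with Property 1, the worst-case probability of exact recovery over $\mathcal X((1-\varepsilon)a^*)$ tends to zero.*

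*(c) For any sequence of estimators, the worst-case probability of exact recovery over $\mathcal X((1-\varepsilon)a_0)$ tends to zero.*

To define the penalty, put $q=\lceil r/L^{1/4}\rceil$ and $D=\sqrt{\ell/r}$. Take $c_h$ from Proposition 1, with $X$ uniform on $\{0,\dots,q-1\}\cup\{r-q+1,\dots,r\}$. In (3), set
$$\rho_h'(t)=\Lambda_he^{-c_ht/\Lambda_h},\qquad \Lambda_1=4rDa^*,\qquad \Lambda_h=c_hDa^*\quad(h\ge2),\tag{9}$$
with $\rho_h=0$ when $\Lambda_h=0$. Placing $X$ at the two ends of $\{0,\dots,r\}$ gives the largest gap against false CPs. Spreading it over $2q$ points gives the best constant against displacement of a CP by one sample.

**Remark 2.** For $r=1$, (9) is exactly (2) with $f(t)=1-e^{-t}$ and $\sigma=4n\lambda$. Thus the method of [1], optimally tuned, has threshold $\sigma_w\sqrt{8L\ln(n/L)}$, and no other choice of $f$ lowers it.

**Remark 3.** The threshold decreases as $1/r$ until it reaches $a_0$. If $\sqrt L=o(\ell)$, the choice $r=\lceil\sqrt L\rceil$ is optimal among all estimators.

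We finally turn to images. Fix disjoint connected Lipschitz domains $\Omega_1,\dots,\Omega_J$, $J\ge2$, each bounded by finitely many $C^1$ arcs, whose closures have union $[0,1]^2$. The pixels are $\{1,\dots,N\}^2$, and distances $|\cdot|$ between points are taken in the maximum norm.

A partition $S_1,\dots,S_J$ of the pixels is *admissible* if each pixel of $S_j$ is within distance one of $N\Omega_j$. Pixels on an interface may thus belong to either side. Let $\mathcal Y(a)$ be the set of images that are constant on the cells of an admissible partition, with the levels on $S_j$ and $S_k$ at least $a$ apart whenever $j\ne k$ and $\overline\Omega_j\cap\overline\Omega_k\neq\emptyset$.

Take $r=\lceil\ln^2N\rceil$, and take $c_h$ from Proposition 1 with $X$ uniform on $\{1,\dots,r\}^2$. Using the minimax concave function of [17], set
$$R(x)=\sum_{\{i,j\}}c_{j-i}\,\rho(|x_j-x_i|),\qquad \rho(t)=\int_0^t(b-u)_+\,du.\tag{10}$$

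**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Let $a_N=\sigma_w\sqrt{8\ln N}$ and $b=(1+\varepsilon/2)a_N$. Program (1) with penalty (10) is strictly convex. As $N\to\infty$, the level sets of $\hat x$ are exactly $S_1,\dots,S_J$ with probability tending to one, uniformly over $\mathcal Y((1+\varepsilon)a_N)$. Over $\mathcal Y((1-\varepsilon)a_N)$, the worst-case probability that any estimator recovers the partition tends to zero.*

The program uses neither the domains nor their number. The lower bound holds even for estimators that know them.

## IV. Numerical Illustration

We evaluate the bounds, without new simulations, on the staircase of [1, Sec. IV]. It has $n=200$, segment lengths $50,50,100$, two jumps of size $a$, and $\sigma_w=1$. The tuning is $f(t)=1-e^{-t}$, $n\lambda=4\sqrt{200}$, and $\sigma=4n\lambda$. The simulations in [1] report a success rate of essentially one once $a$ passes 50.

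The probability bound of [1, Thm. 2] contains the factor $1-400e^{-32\gamma^2}$. This is positive only if $\gamma>0.432$, which requires a fitted jump of about 128.

In Theorem 1(a), take $b=50$ and $\delta=1$. Then $W(b)<45.4$ and $H_1>11.2$, so the success probability exceeds $0.99$ for every $a\ge55$. In the other direction, (8) shows that no convexity-preserving penalty of range one reaches $0.99$ when $a\le15$.

## V. Conclusion

We determined the exact recovery threshold of convexity-preserving penalties as a function of their range. The penalty of [1] is optimal at range one, but it needs jumps that grow with the square root of the segment length. Longer ranges remove this cost and reach the limit for all estimators, in one and two dimensions.

The tuning (9) uses $\sigma_w$, $\ell$, and $L$, and we have not addressed adaptation to them. The lower bound $a_r$ does not cover position-dependent weights as in [9] or penalties of unbounded range as in [10]. The bound $a_0$ covers both.

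## Appendix

*Further notations:* Let $\bar y_k$ and $\bar w_k$ be averages over segment $k$, and put
$$B^{(k)}_m=\sum_{i=1}^m(w_{\tau_k+i}-\bar w_k).$$
These processes are Brownian bridges sampled at the integers, with variance $\sigma_w^2m(L_k-m)/L_k$. They are independent of each other and of all the $\bar w_k$. The line-crossing formula for the Brownian bridge [19] gives, for $\alpha,\beta\ge0$,
$$\Pr\Big\{\exists m:\ B_m^{(k)}>\Big(1-\frac m{L_k}\Big)\alpha+\frac m{L_k}\beta\Big\}\le \exp\Big(-\frac{2\alpha\beta}{\sigma_w^2L_k}\Big).\tag{11}$$

Suppose that $x$ equals $\theta_k$ on segment $k$ for every $k$. With $U_m=\sum_{i\le m}(x_i-y_i)$ and $V_k=U_{\tau_k}$, summation gives
$$\theta_k=\bar y_k+\frac{V_{k+1}-V_k}{L_k},\qquad U_{\tau_k+m}=\Big(1-\frac m{L_k}\Big)V_k+\frac m{L_k}V_{k+1}-B_m^{(k)}.\tag{12}$$

We also use $Q(t)\le e^{-t^2/2}$ for $t\ge0$, and the standard fact that
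$$\Phi(t_M)^M\to0\quad\text{if } M\to\infty\text{ and }\limsup t_M/\sqrt{2\ln M}<1.\tag{13}$$

### A. Proofs of Proposition 1 and Lemma 1

The function $\rho_h(|t|)+c_ht^2/2$ is convex, because $\rho_h'(t)+c_ht$ is nonnegative and nondecreasing on $[0,\infty)$. Its subdifferential at zero is $[-\Lambda_h,\Lambda_h]$. The objective is a sum of such functions and the quadratic
$$\tfrac12\|y-x\|^2-\tfrac12\sum_{\{i,j\}}c_{j-i}(x_j-x_i)^2,$$
which is strictly convex under (4). By the subdifferential sum rule, optimality is equivalent to $x_i-y_i=\sum_{j>i}u_{ij}-\sum_{j<i}u_{ji}$ for all $i$, with $u_{ij}$ as in Lemma 1. Taking partial sums gives the equivalent system (5).

Now let $p$ be the probability mass function of $X$, and extend $x\neq0$ by zero to $\mathbb Z^d$. The left side of (4) is at most
$$\tfrac12\sum_{h,i\in\mathbb Z^d}c_h(x_{i+h}-x_i)^2=\|x\|^2-\|p*x\|^2.$$
The convolution of two nonzero finitely supported arrays is nonzero, so (4) holds. ∎

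### B. Proof of Theorem 1

*The candidate.* Except with probability $p_0$, we have $s_k(\bar w_k-\bar w_{k-1})\ge-\delta$ for $1\le k\le K$. Assume this event.

Consider the box of vectors $V$ with $V_0=V_{K+1}=0$ and $0\le s_kV_k\le W(b)$. For $V$ in the box, define $\theta_k$ by (12) and put $z_k=s_k(\theta_k-\theta_{k-1})$. Since $|\theta_k-\bar y_k|\le2W(b)/\ell$, condition (6) gives $z_k\ge b$. Hence $V_k\mapsto s_kW(z_k)$ is a continuous map of the box into itself. By Brouwer's theorem it has a fixed point.

Let $x$ be the signal with the corresponding levels. It has the correct jump signs, and its partial sums satisfy $U_{\tau_k}=V_k$. We show that $x=\hat x$.

For pairs that cross a CP, define $u_{ij}$ as Lemma 1 prescribes. No pair crosses two CPs, and each CP is crossed by exactly $h$ pairs of lag $h$. So (5) holds at every $\tau_k$, because $V_k=s_kW(z_k)$, and it holds at $n$. It remains to define $u_{ij}$ inside the segments.

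*Part (a).* Here (5) forces $u_{m,m+1}=U_m$, so we need $sU_m\le\Lambda_1$ for both signs $s=\pm1$. By (12),
$$\Lambda_1-sU_{\tau_k+m}=\Big(1-\frac m{L_k}\Big)(\Lambda_1-sV_k)+\frac m{L_k}(\Lambda_1-sV_{k+1})+sB_m^{(k)}.$$
The number $\Lambda_1-sV_k$ is always at least $H_1$, and it is at least $\Lambda_1$ unless $s_k=s$. Applying (11) to each segment and each sign proves (a).

*Part (b).* Assume in addition that

- $|B^{(k)}_m|\le H_*$ for all $k$ and $m$;
- $s_kB^{(k)}_m\ge-H_m$ and $s_{k+1}B^{(k)}_{L_k-m}\ge-H_m$ for all $k$ and $1\le m<r$.

By (11) and the union bound, the last two terms of (7) cover the failure of these events.

Fix segment $k$ and number its samples $1,\dots,L_k$. For a pair $i<j$ inside it with $j-i\ge2$, set
$$u_{ij}=\begin{cases}s_k\Lambda_{j-i},& j\le L_k/2,\\ s_{k+1}\Lambda_{j-i},& j>L_k/2.\end{cases}$$
Then define $u_{m,m+1}$ so that (5) holds. We must check that $su_{m,m+1}\le\Lambda_1$ for $s=\pm1$. Suppose first that $m\le L_k/2$.

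*Case 1: $s_k=s$, and either $m\le L_k/4$ or $s_{k+1}=s$.* Since $r\le L_k/4$, among the $h$ pairs of lag $h\ge2$ that cross position $m$, exactly $\min\{h,m\}$ lie inside the segment, and they carry $s\Lambda_h$. The others cross the left CP and carry $s\rho_h'(z_k)$. By (12),
$$\Lambda_1-su_{m,m+1}=\sum_h\min\{h,m\}g_h(z_k)-\frac m{L_k}\big(sV_{k+1}-W(z_k)\big)+sB_m^{(k)}.$$
Moreover,
$$sV_{k+1}-W(z_k)\le W(b)-W(z_k)=\sum_hh\,[g_h(z_k)-g_h(b)].$$
Each bracket is nonnegative, and $mh/L_k\le\min\{h,m\}$. Therefore $\Lambda_1-su_{m,m+1}\ge H_m+sB_m^{(k)}$. This is nonnegative on the assumed events, because $H_m=H_r$ for $m\ge r$.

*Case 2: all other situations.* Either $sV_k\le0$, or $sV_{k+1}\le0$ and $m>L_k/4$. Since $|V_k|,|V_{k+1}|\le\frac{17}{16}\Lambda_1$, (12) gives $sU_{\tau_k+m}\le\frac34\cdot\frac{17}{16}\Lambda_1+H_*$. Pairs of lag at least two contribute at most $\Lambda_1/16$ in absolute value to (5). Hence
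$$su_{m,m+1}\le\Big(\frac{51}{64}+\frac18+\frac1{16}\Big)\Lambda_1\le\Lambda_1.$$

For $m>L_k/2$, the same two cases apply with the ends of the segment exchanged and $L_k-m$ as the distance to the nearer end. Lemma 1 now gives $x=\hat x$. ∎

### C. Proof of Proposition 2

*Curvature of $\phi$.* By Property 1(a), $R$ is continuous. Evaluating it on signals with one jump shows that $\phi$ is continuous and nonnegative.

Let $I=\lfloor n/r\rfloor-1$, and let $x$ have a jump $z\in\mathbb R$ at each of $r,2r,\dots,Ir$. Let $v$ alternate between $t/2$ and $-t/2$ on the resulting blocks. Convexity at the points $x-v$, $x$, $x+v$ gives
$$nt^2/4+I\,[\phi(z+t)+\phi(z-t)-2\phi(z)]\ge0.$$
Thus $\phi(z)+\kappa z^2/2$ is midpoint convex and continuous, hence convex. In particular, $\phi$ has finite one-sided derivatives, and with $\Lambda=\phi'_+(0)\ge0$,
$$\phi'_-(z)\ge\Lambda-\kappa z\qquad(z>0).\tag{14}$$
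Since $n\ge4r$, we also have $\kappa\le r/2<\ell$.

*Necessary conditions.* Let $\tilde x$ be the unique minimizer of the objective among signals that are constant on the true segments. Let $\theta_k$ be its levels and $z_1,\dots,z_K$ its jumps, where $K=M+1$. These depend on $y$ only through the segment means, so they are independent of the bridges.

Suppose that recovery is exact. Then $\hat x=\tilde x$ and all $z_k>0$. Adding a constant to $\hat x$ does not change $R$, so $V_{K+1}=0$.

Put $m=\lfloor L/2\rfloor$. Let $i$ be a CP or one of the points $\tau_k+m$, $1\le k\le M$, and let $z=\hat x_{i+1}-\hat x_i$. Subtract $t$ from the first $i$ entries of $\hat x$. All segments still have length at least $r$, so optimality gives
$$-tU_i+it^2/2+\phi(z+t)-\phi(z)\ge0.$$
At a CP, letting $t\uparrow0$ and using (14) gives $V_k\ge\Lambda-\kappa z_k$. At $\tau_k+m$, letting $t\downarrow0$ gives $U_{\tau_k+m}\le\Lambda$. With (12), these imply
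$$-B_m^{(k)}\le\kappa\zeta_k,\qquad \zeta_k:=\Big(1-\frac mL\Big)z_k+\frac mLz_{k+1},\qquad1\le k\le M.\tag{15}$$

Let $Z=\sum_kz_k=\theta_K-\theta_0$. By (12) and $V_k\ge-\kappa z_k$,
$$Z=\bar y_K-\bar y_0-\frac{V_K}{L_K}-\frac{V_1}{L_0}\le\bar y_K-\bar y_0+\frac\kappa\ell Z.$$
Except with probability $Q(\sqrt{\ell/2})$, we have $\bar w_K-\bar w_0\le\sigma_w$. In that case exact recovery requires
$$\zeta_k>0\ \text{ for all }k,\qquad\sum_k\zeta_k\le Z\le\frac{(M+1)a+\sigma_w}{1-\kappa/\ell}.\tag{16}$$

*The probability.* Condition on segment means for which (16) holds. The variables $B_m^{(k)}$ remain independent centered Gaussians with variance at least $\sigma_w^2(L-1)/4$. So (15) has conditional probability at most
$$\prod_{k=1}^M\Phi\Big(\frac{2\kappa\zeta_k}{\sigma_w\sqrt{L-1}}\Big).$$
By concavity of $\ln\Phi$ and (16), this is at most the first term of (8). ∎

### D. Proof of Theorem 2

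*Part (a).* Property 1 follows from Proposition 1. For large $n$, the two blocks supporting $X$ are disjoint. Put
$$\beta_m=\sum_{h\ge1}\min\{h,m\}c_h=\tfrac12E\min\{|X-X'|,m\}.$$
If $F$ is the distribution function of $X$, then $\beta_r=\sum_{t=0}^{r-1}F(t)(1-F(t))\le r/4$. Hence $\sum_{h\ge2}h\Lambda_h\le\Lambda_1/16$.

With probability $1/2$, $X$ and $X'$ lie in different blocks, and then $|X-X'|\ge r-2(q-1)\ge(1-2L^{-1/4})r$. Also, $\Pr\{|X-X'|<m\}\le m/q$. For $1\le m\le r$ it follows that
$$\beta_m\ge(1-2L^{-1/4})\frac m4,\qquad \beta_m\ge\Big(1-\frac mq\Big)\frac m2.\tag{17}$$

Apply Theorem 1(b) with $b=(1+\varepsilon/2)a^*$ and $\delta=\varepsilon a^*/4$. Since $4W(b)/\ell\le17a^*/D=o(a^*)$, condition (6) holds for large $n$. From $1-e^{-u}\ge u-u^2/2$ and $\Lambda_h\ge c_hDa^*$, we get $g_h(b)\ge(1-1/D)c_hb$. Therefore
$$H_m\ge(1-1/D)\,b\,\beta_m.$$
We bound the three terms of (7), using $K\le n/\ell$.

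The first satisfies $p_0\le(n/\ell)^{1-\varepsilon^2\ell/8}\to0$.

For the second, we claim that for large $n$ and all $1\le m\le r$,
$$\frac{H_m}{\sqrt m}\ge\Big(1+\frac\varepsilon4\Big)\frac{a_0}2\max\Big\{1,\frac{\sqrt m}2\Big\}.$$
There are three cases.

- If $m\ge4$, use the first bound in (17).
- If $m\le3$ and $r>L^{1/3}$, then $q\ge L^{1/12}$, and the second bound applies.
- If $m\le3$ and $r\le L^{1/3}$, then $\ln(n/\ell)\le(1+\ln L)\ln(n/L)$ gives $a_r^2/a_0^2\ge L^{1/3}/(1+\ln L)$. So $a^*\ge2a_0$ for large $n$, and the first bound suffices.

The second term of (7) is thus at most
$$2\,\frac n\ell\sum_{m\ge1}(n/\ell)^{-(1+\varepsilon/2)\max\{1,m/4\}}=O\big((n/\ell)^{-\varepsilon/2}\big).$$

For the third, (17) and $D\to\infty$ give $H_*\ge(1+\varepsilon/4)ra_r/4$ for large $n$. Hence $2H_*^2/\sigma_w^2\ge A:=(1+\varepsilon/2)L\ln(n/L)$. The function $e^{-A/t}/t$ increases on $(0,A]$, and $L\le A$. Since $\sum_kL_k=n$,
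$$\sum_ke^{-A/L_k}\le\frac nLe^{-A/L}=(n/L)^{-\varepsilon/2}\to0.$$

*Part (c).* Split the samples into $\lfloor n/(\ell+1)\rfloor$ segments whose lengths differ by at most one. These lengths lie between $\ell+1$ and $(1+o(1))\ell$. Form an increasing staircase on them with jumps $a=(1-\varepsilon)a_0$. Move each of its $K\sim n/\ell$ CPs one step to the right, independently with probability $1/2$. For large $n$, all the resulting signals lie in $\mathcal X(a)$.

Each choice affects a single observation, whose mean changes by $a$. The best probability of deciding all $K$ choices correctly is therefore $\Phi(a/(2\sigma_w))^K$, which tends to zero by (13).

*Part (b).* Along the values of $n$ with $a^*=a_0$, use (c). Along the others, let $a=(1-\varepsilon)a_r$, and note that $a/\sigma_w\to\infty$. Take $M=\lfloor n/L\rfloor-1$ inner segments of length $L$, and split the remaining samples as evenly as possible between the two end segments. The staircase with jumps $a$ lies in $\mathcal X(a)$. Since $\kappa\sim r/4=o(\ell)$, the argument of $\Phi$ in (8) is $(1-\varepsilon+o(1))\sqrt{2\ln M}$. Now apply (13). ∎

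### E. Proof of Theorem 3

Strict convexity follows from Proposition 1. Below, $C$ denotes constants depending only on the domains. All estimates are uniform over admissible partitions and hold for large $N$.

The weights are $c_h=r^{-4}(r-|h_1|)_+(r-|h_2|)_+$. They sum to one, are at most $r^{-2}$, and are at least $r^{-2}/4$ for $|h|\le r/2$.

*Reduction.* Let $\tilde x$ equal the average of $y$ on each $S_j$. These averages are almost surely distinct, and their errors are $O(\sigma_w/N)$ in probability. Two regions come within distance $r$ only if the closures of their domains meet. So, with probability tending to one, $|\tilde x_i-\tilde x_j|>b$ for all penalized pairs in different regions, and $\rho$ is flat there.

It then suffices to prove the following for each region $S$, with probability tending to one:
$$\langle w,v-\bar v\mathbf 1\rangle\le b\,\mathcal E(v)\quad\text{for all }v\in\mathbb R^S,\qquad \mathcal E(v):=\sum_{\{i,j\}\subset S}c_{j-i}|v_i-v_j|.\tag{18}$$
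Here the inner product and the average $\bar v$ are over $S$. Indeed, (18) makes every directional derivative of the convex objective at $\tilde x$ nonnegative.

Fix $S$ and its domain $\Omega$. Write $S(x,t)$ and $\Omega(x,t)$ for the parts of $S$ and of $N\Omega$ within distance $t$ of $x$. Every pixel at distance more than one from the complement of $N\Omega$ belongs to $S$. The interior cone condition therefore gives a constant $\nu>0$ with
$$|S(x,t)|\ge\nu t^2,\qquad\operatorname{area}\Omega(x,t)\ge\nu t^2\tag{19}$$
whenever $x$ is within distance one of $N\Omega$ and $r/16\le t\le2N$.

*Step 1: a Poincaré inequality.* We claim that
$$\sum_{i,j\in S,\ |i-j|\le t}|v_i-v_j|\le C\,\frac{t^3}r\,\mathcal E(v)\qquad(t\ge r).\tag{20}$$

Let $\chi(u)=(1-8|u|/r)_+$, and define on $N\Omega$
$$\psi(x)=\frac{\sum_{k\in S}\chi(x-k)v_k}{\sum_{k\in S}\chi(x-k)}.$$
By (19), the denominator is at least $r^2/C$. The quotient rule gives, almost everywhere,
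$$|\nabla\psi(x)|\le Cr^{-5}\sum_{k,l\in S(x,r/8)}|v_k-v_l|.$$
Integrating, we get $\|\nabla\psi\|_{L^1(N\Omega)}\le C\mathcal E(v)/r$.

By the Sobolev extension theorem and the Poincaré inequality [20], every $W^{1,1}$ function on a bounded connected Lipschitz domain extends to $\mathbb R^2$ with the $L^1$ norm of its gradient increased by at most a constant factor. This factor is invariant under dilation. Using $\|\psi(\cdot+h)-\psi\|_{L^1}\le C|h|\,\|\nabla\psi\|_{L^1}$ for the extension, we obtain
$$\iint_{x,x'\in N\Omega,\ |x-x'|\le2t}|\psi(x)-\psi(x')|\,dx\,dx'\le C\,\frac{t^3}r\,\mathcal E(v).$$

For $i\in S$ and $x\in\Omega(i,r/8)$,
$$|v_i-\psi(x)|\le e_i:=Cr^{-2}\sum_{k\in S(i,r/4)}|v_i-v_k|,\qquad\sum_ie_i\le C\mathcal E(v).$$
Average the inequality $|v_i-v_j|\le e_i+e_j+|\psi(x)-\psi(x')|$ over $x\in\Omega(i,r/8)$ and $x'\in\Omega(j,r/8)$, and sum over the pairs in (20). Each averaging set has area at least $r^2/C$, and each $(x,x')$ is counted at most $Cr^4$ times. The total is at most $C(t^2+t^3/r)\mathcal E(v)$, which proves (20).

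*Step 2: the finest scale.* Put $d_i=\sum_{j\in S}c_{j-i}$ for $i\in S$. Then:

- $d_i\ge d_*:=\nu/16$ for all $i$, by (19);
- $d_i=1$ except for $O(Nr)$ pixels near the boundary;
- $d_i\ge\frac12-o(1)$ except for the $O(r^4)$ pixels within distance $r^2$ of an endpoint of a boundary arc.

For the last statement, note that near any other pixel the boundary is within $o(r)$ of a straight line on the scale $r$. The claim follows because $c_h=c_{-h}$ and a strip of width $o(r)$ has weight $o(1)$.

Choose $\eta\in(0,1/2)$ with $(1-\eta)(1+\varepsilon/2)>1$. Call $j\in S$ *quiet* if $|w_j|\le d_*b/8$, and put $d_i'=\sum_{j\text{ quiet}}c_{j-i}$. Each pixel is quiet with probability $1-o(1)$. Since $\sum_hc_h^2\le r^{-2}$, Hoeffding's inequality gives $\Pr\{d_i'<Ed_i'-r^{-1/4}\}\le\exp(-2r^{3/2})$. Hence $d_i'\ge(1-o(1))d_i$ for all $i$, with probability tending to one.

The three estimates on $d_i$ give, for some fixed $\alpha>0$,
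$$\sum_{i\in S}Q\Big(\frac{(1-o(1))(1-\eta)b\,d_i}{\sigma_w}\Big)=O\big(r^4N^{-\alpha}+Nr\cdot N^{-1-\alpha}+N^2\cdot N^{-4}\big)\to0.$$
So, with probability tending to one,
$$d_i'\ge d_*/2\quad\text{and}\quad|w_i|\le(1-\eta)b\,d_i'\qquad\text{for all }i\in S.\tag{21}$$

On this event, define a stochastic matrix on $S$ by $P_0(i,j)=c_{j-i}/d_i'$ for quiet $j$, and $P_0(i,j)=0$ otherwise. Then
$$\langle w,v-P_0v\rangle=\sum_{i\in S}\ \sum_{j\text{ quiet}}\frac{w_i}{d_i'}\,c_{j-i}(v_i-v_j)\le(1-\eta)b\,\mathcal E(v).\tag{22}$$
To see the inequality, consider an unordered pair. If neither pixel is quiet, the pair does not appear. If exactly one is quiet, it appears once, with a factor of magnitude at most $(1-\eta)b$. If both are quiet, it appears twice, each time with a factor of magnitude at most $b/4$.

*Step 3: the coarser scales.* Let $t_k=2^kr$, and let $k_*=O(\ln N)$ be the first index with $t_{k_*}\ge N$. For $1\le k\le k_*$, let $(P_kv)_i$ be the average of $v$ over $S(i,t_k)$. Then $P_{k_*}v=\bar v\mathbf 1$. For $0\le k\le k_*$, the entries $P_k(i,j)$ are at most $Ct_k^{-2}$ and vanish for $|i-j|>t_k$. Since all rows sum to one,
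$$\langle w,(P_k-P_{k+1})v\rangle=\sum_{j,j'}\xi^k_{jj'}(v_j-v_{j'}),\qquad\xi^k_{jj'}=\sum_iw_iP_k(i,j)P_{k+1}(i,j').$$

The matrix $P_0$ and the event (21) depend only on the magnitudes $|w_i|$. Condition on magnitudes satisfying (21). The signs of the $w_i$ remain independent and symmetric. Each $\xi^k_{jj'}$ is a sum of at most $Ct_k^2$ terms of magnitude at most $Cb\,t_k^{-4}$, and it vanishes unless $|j-j'|\le3t_k$. Hoeffding's inequality and a union bound over the $O(N^4\ln N)$ triples $(k,j,j')$ show that
$$|\xi^k_{jj'}|\le Cb\,t_k^{-3}\sqrt{\ln N}$$
for all of them, with probability tending to one. Applying (20) and summing over $k$ gives, for every $v$,
$$\langle w,P_0v-\bar v\mathbf 1\rangle\le\frac{Cb(\ln N)^{3/2}}r\,\mathcal E(v)\le\eta b\,\mathcal E(v).$$
Adding (22) proves (18).

*The lower bound.* Since $J\ge2$, the boundary of $\Omega_1$ contains an arc inside the open square, and this arc is covered by the closures of the other domains. After renumbering, $\partial\Omega_1\cap\partial\Omega_2$ has positive length. So $M\ge N/C$ pixels lie within distance one of both $N\Omega_1$ and $N\Omega_2$.

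Assign these pixels independently and uniformly to $S_1$ or $S_2$, and fix an admissible assignment of all other pixels. Give $S_j$ the level $ja$, where $a=(1-\varepsilon)a_N$. Recovering the partition requires deciding all $M$ assignments. The best probability of doing so is $\Phi(a/(2\sigma_w))^M$, which tends to zero by (13). ∎

## References

[1] M. Malek-Mohammadi, C. R. Rojas, and B. Wahlberg, "A class of nonconvex penalties preserving overall convexity in optimization-based mean filtering," arXiv:1604.06589, 2016.

[2] L. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, vol. 60, 1992.

[3] C. R. Rojas and B. Wahlberg, "On change point detection using the fused lasso method," arXiv:1401.5408, 2014.

[4] J. Qian and J. Jia, "On pattern recovery of the fused Lasso," arXiv:1211.5194, 2012.

[5] S. Sardy and H. Monajemi, "Threshold selection for total variation denoising," arXiv:1605.01438, 2016.

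[6] A. Blake and A. Zisserman, *Visual Reconstruction*. MIT Press, 1987.

[7] M. Nikolova, "Estimation of binary images by minimizing convex criteria," in *Proc. IEEE ICIP*, 1998.

[8] I. Selesnick, A. Parekh, and I. Bayram, "Convex 1-D total variation denoising with non-convex regularization," *IEEE Signal Process. Lett.*, vol. 22, 2015.

[9] A. Owrang, M. Malek-Mohammadi, A. Proutiere, and M. Jansson, "Consistent change point detection for piecewise constant signals with normalized fused LASSO," *IEEE Signal Process. Lett.*, vol. 24, 2017.

[10] I. Selesnick, "Total variation denoising via the Moreau envelope," arXiv:1701.00439, 2017.

[11] R. Varma, H. Lee, J. Kovačević, and Y. Chi, "Vector-valued graph trend filtering with non-convex penalties," arXiv:1905.12692, 2019.

[12] H. Cho and C. Kirch, "Two-stage data segmentation permitting multiscale change points, heavy tails and dependence," arXiv:1910.12486, 2019.

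[13] N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret, "Optimal change-point detection and localization," arXiv:2010.11470, 2020.

[14] Y. De Castro, V. Duval, and R. Petit, "Exact recovery of the support of piecewise constant images via total variation regularization," arXiv:2307.03709, 2023.

[15] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[16] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," *Ann. Statist.*, vol. 45, 2017.

[17] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, 2010.

[18] G. Gilboa and S. Osher, "Nonlocal operators with applications to image processing," *Multiscale Model. Simul.*, vol. 7, 2008.

[19] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991, Sec. 4.3.

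[20] G. Leoni, *A First Course in Sobolev Spaces*, 2nd ed. American Mathematical Society, 2017, Ch. 13.
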